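# FENCHEL'S DUALITY THEOREM WITH ITS ORIGINAL HYPOTHESIS, AND PTÁK'S PROBLEM FOR BARRELLED SPACES UNDER THE CONTINUUM HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $E$ is a real Hausdorff locally convex space, and its dual $E^*$ carries the weak\* topology. Let $f$ be proper convex and $g$ proper concave on $E$, and put

$$C=\{x\mid f(x)<\infty\},\qquad D=\{x\mid g(x)>-\infty\},$$

$$f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\},\qquad g^*(y)=\inf_x\{\langle x,y\rangle-g(x)\}.$$

Write ri for the interior of a convex set relative to its closed affine hull. In finite dimensions Fenchel [4] proved the formula

$$\inf_{x\in E}\{f(x)-g(x)\}=\max_{y\in E^*}\{g^*(y)-f^*(y)\}\tag{A}$$

under the hypothesis

$$\operatorname{ri}C\cap\operatorname{ri}D\ne\varnothing .\tag{H}$$

Rockafellar [11] noted that (H) does not suffice in general, and obtained (A) in every $E$ from a continuity assumption. Later extensions also impose further conditions on the pair $f,g$. Examples are the condition of Attouch and Brezis [1] on the cone generated by $C-D$, and the condition of Burachik and Jeyakumar [3] on the epigraphs of the conjugates; see the survey [2]. We ask instead in which spaces (H) itself is enough.

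Call $E$ a *Fenchel space* if (A) holds whenever $f|_C$ and $g|_D$ are both continuous at some point of $\operatorname{ri}C\cap\operatorname{ri}D$. In $R^n$ this continuity is automatic. Our first result, which is elementary, connects the question with Mackey's theory of dual pairs [7].

THEOREM 1. *The following are equivalent:*

(a) *$E$ is a Fenchel space;*

(b) *the sum of any two closed subspaces of $E$ is closed;*

(c) *the sum of any two closed subspaces of $E^*$ is closed.*

*If these hold, and every closed subspace of $E$ is barrelled in its own Mackey topology, then* (H) *implies* (A) *for all lower semi-continuous $f$ and upper semi-continuous $g$.*

We shall deduce that the only complete bornological Fenchel spaces are products and direct sums of lines. One might expect the same of complete spaces that are barrelled (*tonnelé*) or reflexive, the two classes singled out in [11, §3]. Under the continuum hypothesis this is false, and the counterexample also answers a question about the open mapping theorem.

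A subspace of $E^*$ is *nearly closed* if it meets the polar of each neighborhood of $0$ in a closed set. Following Pták [10], $E$ is *$B$-complete* if all nearly closed subspaces are closed, and *$B_r$-complete* if the only dense one is $E^*$. A barrelled space is $B$-complete exactly when all its continuous linear maps onto barrelled spaces are open. It is $B_r$-complete exactly when this is true of the bijective ones. Whether the two notions coincide was a long-standing problem, until Valdivia [13] separated them for general locally convex spaces. To our knowledge the barrelled case has remained open; for background see [9, Chapter 7] and [15]. Our main result is the following.

THEOREM 2. *Assume the continuum hypothesis. There is a complete, nuclear, barrelled and reflexive space $E$ of dimension $\aleph_1$ with the following properties.*

(a) *Every subspace of countable dimension is closed, and every closed subspace has countable dimension or finite codimension. In particular $E$ is neither a product nor a direct sum of lines.*

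(b) *$E$ is a Fenchel space, and* (H) *implies* (A) *for all lower semi-continuous $f$ and upper semi-continuous $g$.*

(c) *$E$ is $B_r$-complete, but its quotient by some closed subspace is incomplete. Hence $E$ is not $B$-complete.*

The existence of a space with all these properties cannot be proved in ZFC (§6). We do not know whether ZFC yields a barrelled space with property (c) alone. Sections 2–5 need no extra axiom, and §4 gives a barrelled Fenchel space that does not split into two closed subspaces of infinite dimension. Section 7 interprets (c) in terms of Lagrange multipliers.

We use these facts from [12, IV.8]. A $B_r$-complete space is complete, its closed subspaces are $B_r$-complete, and its continuous linear bijections onto barrelled spaces are isomorphisms. Hausdorff quotients of $B$-complete spaces are $B$-complete. "Countable" includes "finite".

**2. Proof of Theorem 1.** By the bipolar theorem, (c) says that

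$$(M\cap N)^\perp=M^\perp+N^\perp\quad\text{for all closed subspaces }M,N\subset E.\tag{2.1}$$

The equivalence of (b) and (c) is due to Mackey, and we recall the argument. Assume (2.1) and let $x\notin M+N$. Put $N'=N+Rx$, and take $y_0\in N^\perp$ with $\langle x,y_0\rangle=1$. Since $M\cap N'=M\cap N$, we can write $y_0=y+y'$ with $y\in M^\perp$ and $y'\in N'^\perp$. Then $y$ vanishes on $M+N$ and $\langle x,y\rangle=1$. This gives (b), and the converse is symmetric.

Assume (a), and let $y\in(M\cap N)^\perp$. Take $f=-y$ with domain $M$, and $g=0$ with domain $N$. The infimum in (A) is $0$, so a maximizer $z$ satisfies $z\in N^\perp$ and $y+z\in M^\perp$. This gives (2.1).

Now assume (2.1), and let $f,g$ be as in the definition of a Fenchel space. Translate the point of continuity to $0$, and let $M,N$ be the closed spans of $C,D$. Let $\mu=\inf(f-g)$. Since always $g^*-f^*\le\mu$, we may suppose $\mu$ finite. The convex function

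$$h(u)=\inf\{f(x)-g(x')\mid x-x'=u\}$$

has $h(0)=\mu$, and $h<\infty$ on $C-D$, which is absorbing in $M+N$. The algebraic Hahn–Banach theorem gives a linear functional $\lambda$ on $M+N$ with

$$f(x)-g(x')\ge\mu+\lambda(x)-\lambda(x')\qquad(x\in C,\ x'\in D).\tag{2.2}$$

Setting $x'=0$, we see that $\lambda$ is bounded above near $0$ in $M$, so it is continuous on $M$. Likewise it is continuous on $N$. Extend these two restrictions to $y_1,y_2\in E^*$. By (2.1), $y_1-y_2\in M^\perp+N^\perp$, so a single $y\in E^*$ agrees with $\lambda$ on both $M$ and $N$. Then (2.2) yields $g^*(y)-f^*(y)\ge\mu$, which is (A).

In the semi-continuous case, $\{x\in M\mid f(\pm x)\le f(0)+1\}$ is a barrel in $M$, hence a Mackey neighborhood of $0$. The same applies to $-g$ on $N$. Mackey continuous linear functionals are continuous, so the argument goes through unchanged. ∎

**3. The classical spaces.** Say that a space has *property* (P) if every linear functional on a subspace of countable dimension is continuous. Such subspaces are then closed, and all bounded sets are finite-dimensional. The first assertion below belongs to the circle of ideas of Mackey [7] and Ornstein [8], and we claim no priority for its algebraic content.

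THEOREM 3. *If $E$ is a Fenchel space, then $E$ or $E^*$ has property* (P). *A complete bornological space is a Fenchel space if and only if it is a product or a direct sum of lines. The metrizable Fenchel spaces are $R^n$ and $R^{\mathbb N}$.*

*Proof.* Suppose $\sigma$ and $\tau$ are discontinuous linear functionals on subspaces $P\subset E$ and $Q\subset E^*$ of countable dimension. Enlarging $P$ and $Q$ alternately, and extending $\sigma$ and $\tau$, we may assume that each of $P,Q$ separates the points of the other. Regard each as a subspace of the algebraic dual of the other, so that $\tau\notin P$ and $\sigma\notin Q$. Fix $u\in P$ with $\sigma(u)=1$.

Starting from zero, we enlarge finite-dimensional subspaces $M,N\subset\ker\sigma$ and $M',N'\subset Q$. We keep $M\cap N=0$, $M'\cap N'=0$ and

$$M+R\tau\ \perp\ M',\qquad N+R(\tau-u)\ \perp\ N'.\tag{3.1}$$

The sums $M+N+R\tau+R(\tau-u)$ and $M'+N'+R\sigma$ are then direct.

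Given $y\in Q\setminus(M'+N')$, there is therefore an $m'\in Q$ that vanishes on $M+R\tau$ and agrees with $y$ on $N+R(\tau-u)$. These are finitely many conditions, so we can take $m'\notin M'+N'+Ry$. Adjoin $m'$ to $M'$ and $y-m'$ to $N'$.

Similarly, given $x\in\ker\sigma\setminus(M+N)$, take $m\in P\setminus(M+N+Rx)$ that vanishes on $M'+R\sigma$ and agrees with $x$ on $N'$. Adjoin $m$ to $M$ and $x-m$ to $N$.

Running through bases of $Q$ and $\ker\sigma$ and taking unions, we obtain (3.1) with $M+N=\ker\sigma$ and $M'+N'=Q$. The kernel of $\sigma$ is dense in $P$, so Theorem 1 gives $u=m+n$ with $m\in\overline M$ and $n\in\overline N$. By (3.1), $m$ agrees with $\tau$ on $M'$ and on $N'$. Thus $\tau$ is continuous, a contradiction. This proves the first assertion.

If $E$ has (P) and is bornological, every seminorm is continuous. Then $E$ is a direct sum of lines, and it is metrizable only in finite dimensions. If $E^*$ has (P), equicontinuous sets are finite-dimensional. Then $E$ is a dense topological subspace of $R^I$, where $I$ is a basis of $E^*$, and $E=R^I$ if $E$ is complete. If instead $E$ is metrizable, then $I$ is countable and (P) gives $E=R^I$.

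Conversely, for a direct sum or a product of lines, every subspace of $E$ or of $E^*$, respectively, is closed. ∎

**4. An example without the continuum hypothesis.** Ornstein [8] classified the dual pairs that have closed sums and in which closed subspaces split. They pair a direct sum $R^{(I)}$ with the functions on $I$ whose supports are smaller than a fixed infinite cardinal. The next space is of a different kind. Its use of algebraically independent coordinates goes back to Gross and Ogg [5].

THEOREM 4. *There is a dense barrelled subspace $W$ of $R^{\omega_1}$ which is a Fenchel space, and in which any two closed subspaces of infinite dimension have an intersection of infinite dimension. In $W$,* (H) *implies* (A) *for all lower semi-continuous $f$ and upper semi-continuous $g$.*

*Proof.* Split a transcendence basis of $R$ over the rationals into sets $T_\xi$, $\xi<\omega_1$, each of cardinality $2^{\aleph_0}$. Let $K_\alpha$ be the field of real numbers algebraic over the field generated by $\bigcup_{\xi<\alpha}T_\xi$. Every countable set of reals lies in some $K_\alpha$.

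Let $J$ be the set of pairs $j=(\alpha_j,\varphi_j)$ with $\alpha_j<\omega_1$ and $\varphi_j:\alpha_j\to K_{\alpha_j}$. For each $\xi$ fix an injection $j\mapsto t_{j\xi}$ of $J$ into $T_\xi$. Let $W$ be the span of the vectors $w_j$ given by

$$w_j(\xi)=\varphi_j(\xi)\quad(\xi<\alpha_j),\qquad w_j(\xi)=t_{j\xi}\quad(\xi\ge\alpha_j).$$

Then $W$ projects onto $R^\alpha$ for every countable $\alpha$. Hence $W$ is dense, and $W^*=R^{(\omega_1)}$ has (P).

Let $v_n=\sum_jc_{nj}w_j$ be an infinite linearly independent sequence in $W$. Choose $\delta$ above all the $\alpha_j$ involved and such that all $c_{nj}\in K_\delta$. Suppose that $y\in W^*$ annihilates every $v_n$, and that its last non-zero coordinate has index $\beta\ge\delta$. Then

$$\sum_jc_{nj}t_{j\beta}=v_n(\beta)=-\sum_{\xi<\beta}(y_\xi/y_\beta)\,v_n(\xi).$$

As $n$ varies, the left sides are linearly independent over $K_\beta$. But $v_n(\xi)\in K_\beta$ for $\xi<\beta$, so the right sides lie in a space of finite dimension over $K_\beta$. This is impossible.

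Thus each infinite-dimensional subspace of $W$ has an annihilator of countable dimension. So each closed subspace of $W^*$ has countable dimension or finite codimension. With (P), this gives condition (c) of Theorem 1. If $M,N\subset W$ are closed and infinite-dimensional, (2.1) shows that $(M\cap N)^\perp$ has countable dimension, so $M\cap N$ is infinite-dimensional.

Finally, for such an $M$ the dual $W^*/M^\perp$ again has (P), because $M^\perp$ has countable dimension. Its bounded sets are therefore finite-dimensional, and $M$ is barrelled. The last part of Theorem 1 now applies. ∎

**5. Two lemmas.** The space of Theorem 2 will be built from $\aleph_1$ Fréchet spaces. We enlarge the space to make it barrelled, and add convergent sequences to its dual to make it $B_r$-complete. This section prepares the individual steps.

LEMMA 1. *Let $T$ be a continuous linear map of infinite rank from a Fréchet space into a Hausdorff locally convex space. The inverse image of an affine subspace of countable dimension is meager.*

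*Proof.* It is a countable union of inverse images of finite-dimensional affine subspaces. Each of these is empty or is a proper closed affine subspace. ∎

If $G$ is a Fréchet space and $L\subset G^*$ has dimension $\aleph_0$, write $r_L(x)$ for the functional $\langle x,\cdot\rangle$ on $L$. With the topology of pointwise convergence on its range, $r_L$ is continuous and has infinite rank.

Let $(e_\xi)_{\xi<\eta}$, with $\omega\le\eta<\omega_1$, be a linearly independent family in $G$ whose span $V$ is dense. We identify members of $G^*$ with their restrictions to $V$. The *depth* of a non-zero linear functional on $V$ is the least $\xi$ such that it does not vanish at $e_\xi$. For a set $S$ of functionals, let $d(S)$ be the set of depths of its non-zero members. For a seminorm $p$, let $F(p)$ be the space of functionals dominated by a multiple of $p$. By the Hahn–Banach theorem, for $\xi<\eta$,

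$$\xi\notin d(F(p))\iff\inf\{p(x)\mid x\in e_\xi+\operatorname{span}(e_\zeta)_{\zeta<\xi}\}=0.\tag{5.1}$$

The same theorem gives $F(p+|\lambda|)=F(p)+R\lambda$ for every linear functional $\lambda$. Moreover, for a subspace $S$,

$$d(S+R\lambda)\setminus d(S)\ \text{ has at most one element.}\tag{5.2}$$

Indeed, if $v_1,v_2$ had new depths $\xi_1<\xi_2$, then some $v_1-cv_2$ would lie in $S$ and have depth $\xi_1$.

Call a set of ordinals *thin* if its order type is less than $\omega^2$. Finite unions of thin sets are thin. Call $G$, with the family $(e_\xi)$, *admissible* if $G$ is a nuclear Fréchet space and $d(F(p))$ is thin for every continuous seminorm $p$. This condition will let us pass from countable to arbitrary bounded sets in the dual. Two operations preserve it.

(I) Append a vector $e_\eta\in G\setminus V$ to the family. No depth changes, since $V$ is dense.

(II) Given any linear functional $\lambda$ on $V$, replace $G$ by the closure of the graph of $\lambda$ in $G\times R$. Admissibility follows from (5.2). The new space projects onto $G$: it is a graph over $G$ if $\lambda$ is continuous, and is $G\times R$ otherwise.

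The next lemma supplies a third operation. Put $X=\operatorname{span}\{e_{2n}\mid n<\omega\}$, and let $s$ be the nuclear Fréchet space of rapidly decreasing sequences.

LEMMA 2. *Let $G$ be admissible, and let $A$ be a coset of the closure $\overline X$ in $G$. Let $L\subset G^*$ be a subspace of countable dimension that separates the points of $V$, and let $y\in G^*$. There exist $a\in A$ and $z_1,z_2,\ldots\in L-y$ such that each $x\in V$ is annihilated by all but finitely many $z_k$, and such that the closure $G'$ of*

$$\{(x,(\langle x,z_k\rangle)_k)\mid x\in V\}$$

*in $G\times s$ contains $(a,0)$ and is admissible for the images of the $e_\xi$.*

*Proof.* The map $r_L$ is injective on $X$. By Lemma 1, applied on $\overline X$, there is an $a\in A$ with $r_L(a)\notin r_L(V)$. Then $L$ separates the points of $V+Ra$. Consequently, for each finite $\Gamma\subset V+Ra$, the set

$$\{z\in L-y\mid z=0\text{ on }\Gamma\}\tag{5.3}$$

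is non-empty, and is a translate of a subspace of finite codimension in $L$.

Let $p_1\le p_2\le\cdots$ define the topology of $G$, and put $F_n=F(p_n)$ and $S_n=F_n+L+Ry$. Call $n$ *critical* if $d(S_n)\setminus d(F_n)$ is infinite. In that case let $\Xi_n$ consist of the first $\omega$ elements of this set, let $\theta_n=\sup\Xi_n$, and put

$$H_n=F_n+\{v\in S_n\mid\langle e_\xi,v\rangle=0\text{ for all }\xi<\theta_n\}.$$

A member of $H_n$ of depth less than $\theta_n$ has its depth in $d(F_n)$. Hence members of $S_n$ with distinct depths in $\Xi_n$ are linearly independent modulo $H_n$. Since $S_n=H_n+L+Ry$, it follows that $L\cap H_n$ has infinite codimension in $L$.

We choose inductively finite sets $\Gamma_1\subset\Gamma_2\subset\cdots$ in $V+Ra$, with $a\in\Gamma_1$ and with every $e_\xi$ in some $\Gamma_k$. Given $\Gamma_k$, choose $z_k\in L-y$ vanishing on $\Gamma_k$ and such that

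$$z_k\notin H_n+\operatorname{span}\{z_j\mid j<k\}\quad\text{for every critical }n\le k.\tag{5.4}$$

This is possible because (5.4) excludes only finitely many proper affine subspaces of (5.3). Then put the following finitely many points into $\Gamma_{k+1}$.

(i) A point $x_k\in V$ annihilated by $z_1,\dots,z_k$, with $p_k(x_k-a)<1/k$. It exists because $V$ meets each closed subspace of finite codimension densely, and $z_1,\dots,z_k$ vanish at $a$.

(ii) For each $n\le k$ and each $\xi$ with $e_\xi\in\Gamma_k$, a point $x\in e_\xi+\operatorname{span}(e_\zeta)_{\zeta<\xi}$ satisfying

$$p_n(x)+k^k\sum_{j\le k}|\langle x,z_j\rangle|<1/k,\tag{5.5}$$

provided there is such a point.

Each $x\in V$ is then annihilated by almost all $z_j$, and each $x_k$ by all of them. So $(a,0)=\lim(x_k,0)$ belongs to $G'$.

The space $G'$ is a nuclear Fréchet space, with the seminorms $p_n+q_m$, where $q_m(x)=\sup_j j^m|\langle x,z_j\rangle|$. Let $Z$ be the span of the $z_j$, and suppose $\xi<\eta$ is not in $d(F_n+Z)$. By (5.1), a point as in (ii) exists for all large $k$. The later $z_j$ vanish at that point, so (5.5) gives $(p_n+q_m)(x)<1/k$ when $k\ge m$. A second use of (5.1) shows that

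$$d(F(p_n+q_m))\subset d(F_n+Z).$$

It remains to see that the right side is thin. If $n$ is not critical, it lies in the thin set $d(S_n)$. Let $n$ be critical, and put $Z_n=\operatorname{span}\{z_j\mid j<n\}$. By (5.4), $Z\cap H_n\subset Z_n$. If $w\in F_n$, $z\in Z$, and $w+z$ has depth at least $\theta_n$, then $z\in H_n$ and so $z\in Z_n$. All depths below $\theta_n$ lie in $d(F_n)\cup\Xi_n$. Therefore

$$d(F_n+Z)\subset\Xi_n\cup d(F_n+Z_n),$$

which is thin by (5.2). ∎

**6. Proof of Theorem 2.** We construct, for $\alpha<\omega_1$, admissible spaces $G_\alpha$ with families $(e_\xi)_{\xi<\omega+\alpha}$ and spans $E_\alpha$. For $\gamma\le\alpha$ there will be commuting continuous linear maps $\pi_{\gamma\alpha}:G_\alpha\to G_\gamma$ that preserve the $e_\xi$ with $\xi<\omega+\gamma$. They have dense range, so we may regard $G_\gamma^*$ as a subspace of $G_\alpha^*$, with no change of depths.

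We also construct cosets $A_\alpha$ of the closure of $X$ in $G_\alpha$, with $\pi_{\gamma\alpha}(A_\alpha)\subset A_\gamma$. This image contains a coset of $X$, so it is dense in $A_\gamma$. These cosets will represent a point missing from $E/X$.

Let $G_0=R^{\mathbb N}$ with its unit vectors. Let $\rho:G_0\to R^{\mathbb N}$ select the odd coordinates, and let $A_0=\rho^{-1}(\mathbf 1)$, where $\mathbf 1=(1,1,\dots)$. We shall maintain

$$\mathbf 1\notin\rho\pi_{0\alpha}(E_\alpha).\tag{6.1}$$

A *task* of stage $\alpha$ is a quadruple $(L,y,B,\lambda)$. Here $L\subset G_\alpha^*$ is a subspace of dimension $\aleph_0$, $y\in G_\alpha^*$, the set $B\subset G_\alpha^*$ is countable, and $\lambda$ is a linear functional on some $E_\gamma$ with $\gamma\le\alpha$. A task remains one at all later stages.

By the continuum hypothesis each stage has $\aleph_1$ tasks, which we list when the stage is reached. Fix a map $\alpha\mapsto(\beta,i)$ of $\omega_1$ onto $\omega_1\times\omega_1$ with $\beta\le\alpha$. Let $(L_\alpha,y_\alpha,B_\alpha,\lambda_\alpha)$ be the $i$-th task of stage $\beta$. In this way every task is eventually taken up.

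*Successor step.* Choose $e=e_{\omega+\alpha}\in G_\alpha$ such that

$$r_{L_\beta}(e)\notin r_{L_\beta}(E_\alpha)\quad\text{for all }\beta\le\alpha,\tag{6.2}$$

$$\rho\pi_{0\alpha}(e)\notin\rho\pi_{0\alpha}(E_\alpha)+R\mathbf 1,\tag{6.3}$$

$$\sup_{v\in B_\alpha}|\langle e,v\rangle|=\infty\quad\text{if $B_\alpha$ is not equicontinuous on }G_\alpha.\tag{6.4}$$

By Lemma 1 and the Banach–Steinhaus theorem, these conditions exclude only a meager set. Condition (6.2) implies $e\notin E_\alpha$, and (6.3) preserves (6.1).

Append $e$ by operation (I). Next, if $L_\alpha$ separates the points of $E_{\alpha+1}$, apply Lemma 2 to $A_\alpha$, $L_\alpha$ and $y_\alpha$. Finally, extend $\lambda_\alpha$ linearly to $E_{\alpha+1}$ and apply operation (II). Let $G_{\alpha+1}$ be the resulting space, with its natural map to $G_\alpha$. It contains a point that is mapped into $A_\alpha$, and we take for $A_{\alpha+1}$ the coset of that point.

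*Limit step.* For a countable limit ordinal $\delta$, let $G_\delta$ be the projective limit of the earlier spaces. It is a nuclear Fréchet space, and the $e_\xi$ with $\xi<\omega+\delta$ define an independent family in it with dense span. Each continuous seminorm is dominated by one from an earlier stage, so $G_\delta$ is admissible. Condition (6.1) persists.

The abstract Mittag-Leffler theorem says that an inverse sequence of non-empty complete metric spaces, with continuous maps of dense range, has a non-empty limit. Apply it to the $A_\alpha$ along a sequence cofinal in $\delta$, and let $A_\delta$ be the coset of a point so obtained. This completes the recursion.

Let $E=\bigcup_\alpha E_\alpha$, with the coarsest topology making the natural maps $\pi_\alpha:E\to G_\alpha$ continuous. It has dimension $\aleph_1$. It is Hausdorff because $\pi_\alpha$ is injective on $E_\alpha$, and it is nuclear. Its dual is $\bigcup_\alpha G_\alpha^*$. A subset of the dual is equicontinuous exactly when it is an equicontinuous subset of some $G_\alpha^*$. Each countable subset of $E$ or $E^*$ lies in a single $E_\alpha$ or $G_\alpha^*$.

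*Closed subspaces.* Every linear functional on an $E_\gamma$ occurs as some $\lambda_\alpha$. Hence $E$ has property (P), and subspaces of countable dimension are closed. Every subspace of $E^*$ of dimension $\aleph_0$ occurs as some $L_\beta$. Applying (6.2) to the last basis vector in the expansion of a point, we get

$$L_\beta^\perp\subset E_\beta.\tag{6.5}$$

A closed subspace of infinite codimension is annihilated by some $L_\beta$, so it has countable dimension. In particular $E$ is not the direct sum of two closed subspaces of infinite dimension. This proves (a).

*Barrelledness.* A countable bounded subset of $E^*$ occurs as some $B_\alpha$, and is therefore equicontinuous by (6.4). Suppose that $B\subset E^*$ is bounded, closed and absolutely convex, but not equicontinuous.

Fix $\gamma<\omega_1$. The restrictions of the members of $B$ to $E_\gamma$ form a separable metrizable space under pointwise convergence. Choose a countable subset of $B$ whose restrictions are dense in it, and let $K\subset B$ be the closure of that subset. Then $K$ is equicontinuous and compact, so $K$ and $B$ have the same restrictions to $E_\gamma$. Since $K\ne B$, there are distinct $v,v'\in B$ that agree on $E_\gamma$. The element $(v-v')/2$ of $B$ has depth at least $\gamma$.

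Thus $d(B)$ is uncountable, and some countable subset of $B$ has a set of depths of order type $\omega^2$. That subset is equicontinuous, which contradicts admissibility. Hence $E$ is barrelled. Its bounded sets are finite-dimensional by (P), so it is also reflexive.

*Duality.* By (a), a sum of two closed subspaces either has countable dimension or contains a closed subspace of finite codimension. In both cases it is closed. A closed subspace of finite codimension is complemented, hence barrelled. On a subspace of countable dimension the Mackey topology is, by (P), the finest locally convex topology, which is barrelled. Theorem 1 now gives (b).

*$B_r$-completeness.* Let $L\subset E^*$ be dense and nearly closed, and let $y\in E^*$. The space $L$ contains some $L_\beta$. Add to $L_\beta$ countably many members of $L$ that separate the points of $E_\beta$. By (6.5), the resulting subspace $L'\subset L$ separates the points of $E$.

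For some $\alpha$ we have $L_\alpha=L'$ and $y_\alpha=y$, and Lemma 2 was applied at that stage. The functionals $z_k$ it produced are the coordinates of a continuous linear map from $E$ into $s$. So they are equicontinuous and tend to $0$ in $E^*$. Since $y+z_k\in L$ and $L$ is nearly closed, $y\in L$. Hence $E$ is $B_r$-complete, and in particular complete.

*The quotient.* The subspace $X$ is closed by (a). For $\alpha<\omega_1$ and an absolutely convex neighborhood $U$ of $0$ in $G_\alpha$, put

$$\Omega(\alpha,U)=\{x\in E\mid\pi_\alpha x\in A_\alpha+U\}.$$

These sets are non-empty, since $\pi_\alpha(E)$ is dense. They form a filter base, since $\pi_{\gamma\alpha}(A_\alpha)\subset A_\gamma$. The difference of two points of $\Omega(\alpha,U)$ lies in $X+\pi_\alpha^{-1}(3U)$, so the image of the filter base in $E/X$ is Cauchy.

The map $\rho\pi_0$ induces a continuous map on $E/X$, and it tends to $\mathbf 1$ along this filter base. By (6.1) it never takes the value $\mathbf 1$. The filter base therefore has no limit, and $E/X$ is incomplete. This proves (c). ∎

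*Remark 1.* Condition (6.2) is a linear form of the device by which Hajnal and Juhász [6] construct hereditarily separable spaces. The continuum hypothesis has also been used before to produce incomplete quotients; see [14]. The point of Lemma 2 is that one can add a sequence converging to any prescribed functional while keeping the missing point of the quotient. One does this by changing the representative $a$ of that point.

*Remark 2.* Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, no barrelled space of dimension $\aleph_1$ satisfies (a). Indeed, (a) implies that countably many continuous functionals separate points. Their rational combinations are dense in the algebraic dual $R^{\omega_1}$. Under the stated axiom, every point of $R^{\omega_1}$ is the limit of a sequence from any countable dense set. The Banach–Steinhaus theorem then makes every linear functional continuous, so every subspace is closed, contrary to (a). The conclusion of Theorem 2, taken as a whole, is thus independent of ZFC.

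**7. Application to Lagrange multipliers.** The multiplier rule in [11, §6] allows finitely many linear equations. Consider now the problem

$$\text{minimize } f(x)\text{ subject to }Tx=b,\tag{7.1}$$

where $T$ is a continuous linear map of $E$ onto a barrelled space $Y$. A *multiplier* is a $y^*\in Y^*$ for which the infimum of $f(x)-\langle Tx-b,y^*\rangle$ over $E$ equals the infimum in (7.1).

THEOREM 5. *Assume the continuum hypothesis, and let $E$ be the space constructed in §6. Suppose $f$ is proper, convex and lower semi-continuous, and that $Tx_0=b$ for some $x_0\in\operatorname{ri}C$. If $\ker T$ is finite-dimensional, then* (7.1) *has a multiplier. This can fail when $\ker T$ has dimension $\aleph_0$, even for continuous linear $f$.*

*Proof.* Let $g=0$ with domain $x_0+\ker T$. If the infimum in (7.1) is $-\infty$, then $0$ is a multiplier. Otherwise Theorem 2(b) gives $y\in(\ker T)^\perp$ such that this infimum equals $\inf_x\{f(x)-\langle x-x_0,y\rangle\}$. If $\ker T$ is finite-dimensional, it has a topological complement. The complement is $B_r$-complete, so $T$ maps it isomorphically onto $Y$. Hence $y=y^*\circ T$ for some $y^*\in Y^*$, and $y^*$ is a multiplier.

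For the last assertion we use the incompleteness of $E/X$. By Grothendieck's theorem [12, IV.6], there is a discontinuous linear functional on $X^\perp$ whose restrictions to equicontinuous sets are continuous. Its kernel $H$ is a proper dense subspace of $X^\perp$. Let $Y$ be $E/X$ with the Mackey topology of its pairing with $H$.

A bounded subset of $H$ is equicontinuous on $E$, so its closed absolutely convex hull in $X^\perp$ is compact and lies in $H$. It follows that $Y$ is barrelled, and that the canonical map $T:E\to Y$ is continuous. Take $b=0$ and $f\in X^\perp\setminus H$. The infimum in (7.1) is $0$. But for each $y^*\in Y^*=H$, the linear functional $f-y^*\circ T$ is non-zero, hence unbounded below. ∎
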